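# A SHORT PROOF OF SMOKTUNOWICZ'S THEOREM ON LINES AND CHAINS

Claude

*Autonomous unpublished manuscript*

Smoktunowicz proved that the indicators of lines in the plane, restricted to a suitable finite grid, cannot all be written as linear combinations of bounded total weight of intersections of sets from $k$ fixed chains. We prove this by one elementary count, without the Erdős–Szekeres theorem and with a smaller grid. We also give a short deduction of her corollary that finitely many unions and intersections of VC classes of index 1 cannot produce all lines.

**Notations and definitions.** We write $\chi_A$ for the indicator of a set $A$, $\#A$ for its cardinality, and $\triangle$ for symmetric difference. A set *separates* two points if it contains exactly one of them.

A family $\mathcal F$ of sets *shatters* $T$ if every subset of $T$ equals $A\cap T$ for some $A\in\mathcal F$. Its *index* $\mathrm{vc}(\mathcal F)$ is the supremum of the sizes of shattered sets, and a *VC class* is a family of finite index. By $\mathcal F\wedge\mathcal G$ and $\mathcal F\vee\mathcal G$ we mean the families of all sets $A\cap B$, respectively $A\cup B$, with $A\in\mathcal F$ and $B\in\mathcal G$.

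A *chain* is a family in which any two sets are nested. For $k\ge1$, a *$k$-chain* is a family $\mathcal F_1\wedge\dots\wedge\mathcal F_k$ in which each $\mathcal F_j$ is a chain.

**Introduction.** Kwapień [4] asked whether every VC class is contained in one built from finitely many chains by $\wedge$ and $\vee$. Hoffmann-Jørgensen, Su and Taylor [3] posed a version which allows linear combinations of indicators, with bounded sum of absolute values of the coefficients. Smoktunowicz [6] answered both questions negatively, using the class of lines in $\mathbb R^2$, whose index is 2. Her result is the Theorem below, stated under the hypotheses $p>rk$ and $n>(4p^4k)^{2k}$. We keep the first hypothesis and weaken the second to $n\ge 2p(kp^3)^k$. This is weaker because $2p(kp^3)^k\le(2p^4k)^k$.

Two ideas in our proof are taken from [6]. One is to test a representation of a line by comparing each of its points $a$ with a nearby point $a^*$. The other is to count unsuitable lines by counting pairs of points.

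The simplification lies in the choice of $a^*$. In [6], repeated use of the Erdős–Szekeres theorem splits the grid into a remainder and many pieces which are monotone for all the chains at once, and $a^*$ is a neighbour of $a$ in its piece. Three kinds of lines must then be excluded, the last by examining how each chain cuts each pair of pieces. It turns out that monotonicity is unnecessary. We cut the order of each chain into equal blocks, and let $a^*$ be any other point lying in the same $k$ blocks as $a$. The single requirement that a line meet each block at most once then keeps $a^*$ off the line and also controls all the chains. Cutting coordinates into equal blocks is itself a standard device in problems on points and boxes (cf. [1]).

The negative answers can also be deduced from later results on the factorization norm $\gamma_2$. For a $k$-chain on $N$ points this norm is $O_k(\log^kN)$ [5], while for lines it can be a power of $N$ (see [7, Theorems 1.4 and 1.5] and the references there). That comparison does not give the full range $p>rk$: on the grid below the norm for lines is $O(\sqrt p)$, whereas $r$ may be almost $p/k$. No result of these papers is used in what follows.

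**Lines and combinations of chains.**

THEOREM. *Let $\mathcal G$ be a $k$-chain on $\mathbb R^2$ and let $r>0$. Suppose that the integers $p,n$ satisfy $p>rk$ and $n\ge2p(kp^3)^k$, and put $J=\{1,\dots,n\}\times\{1,\dots,p\}$. Then for some line $L$ there is no representation*

$$\chi_{L\cap J}=\sum_{i=1}^m\lambda_i\chi_{B_i\cap J}\qquad\text{with } B_i\in\mathcal G,\quad \sum_{i=1}^m|\lambda_i|\le r. \tag{1}$$

Proof. Put $q=kp^3$. An identity (1) restricts to any subset of $J$, so we may assume that $n=2pq^k$.

Write $\mathcal G=\mathcal F_1\wedge\dots\wedge\mathcal F_k$ with chains $\mathcal F_j$. For each $j$, order $J$ so that the nested sets $A\cap J$, $A\in\mathcal F_j$, are initial segments, and cut this order into $q$ consecutive *blocks* of $np/q$ points. Each point lies in $k$ blocks, one from each order; call this list its *type*. There are at most $q^k$ types.

Consider the $n^2/p$ lines joining $(u,0)$ to $(v,p)$, where $u,v\in\{1,\dots,n\}$ and $u\equiv v \pmod p$. Each of them contains exactly $p$ points of $J$. Each point of $J$ lies on at most $n$ of them, since the point and $u$ determine the line. Hence at most $nq^k=n^2/(2p)$ of these lines contain a point which is the only one of its type. As two points determine a line, at most

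$$kq\binom{np/q}{2}<\frac{kn^2p^2}{2q}=\frac{n^2}{2p}$$

of them contain two points of one block. So one of the lines, say $L$, does neither.

Let $K=L\cap J$, and for each $a\in K$ choose a point $a^*\ne a$ of the same type. Since $K$ meets each block at most once, $a^*\notin K$.

A set $A\in\mathcal F_j$ separates $a$ from $a^*$ for at most one $a\in K$: an initial segment of the $j$th order splits at most one block of that order, and the pairs $\{a,a^*\}$ lie in distinct blocks. An intersection of sets can separate a pair only if one of the sets does. Thus every $B\in\mathcal G$ separates at most $k$ of the pairs, and (1) would give

$$p=\sum_{a\in K}\bigl(\chi_K(a)-\chi_K(a^*)\bigr)=\sum_{i=1}^m\lambda_i\sum_{a\in K}\bigl(\chi_{B_i}(a)-\chi_{B_i}(a^*)\bigr)\le rk,$$

contrary to $p>rk$. ∎

The consequence for classes of index 1 requires a passage from such classes to chains. Since the grid in the Theorem can be chosen in terms of $k$ and $r$ alone, finite sets suffice. The next statement is a finite form of the Proposition of [6]. Its proof uses the known tree structure of classes of index 1 (cf. [2, Sect. 4.4]), which we verify directly.

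PROPOSITION. *Let $\mathcal F$ be a family of subsets of a finite set with $\mathrm{vc}(\mathcal F)\le1$, and let $C\in\mathcal F$. Then $\{A\triangle C:A\in\mathcal F\}$ is contained in a $2$-chain.*

Proof. Taking symmetric differences with $C$ does not change which sets are shattered, so assume that $C=\emptyset$. For a point $x$ put $\mathcal F_x=\{A\in\mathcal F:x\in A\}$. Any two families $\mathcal F_x,\mathcal F_y$ are disjoint or nested. Otherwise members of $\mathcal F_x\cap\mathcal F_y$, $\mathcal F_x\setminus\mathcal F_y$ and $\mathcal F_y\setminus\mathcal F_x$, together with $\emptyset$, would shatter $\{x,y\}$.

We can therefore list $\mathcal F$ as $A_1,\dots,A_s$ so that each $\mathcal F_x$ occupies consecutive positions. Indeed, the distinct maximal families $\mathcal F_x$ are disjoint, so we can place them one after another and repeat inside each with the families $\mathcal F_y$ it properly contains. With this listing,

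$$A_i=(A_1\cup\dots\cup A_i)\cap(A_i\cup\dots\cup A_s),$$

and each of the two unions runs through a chain as $i$ varies. ∎

COROLLARY (Smoktunowicz). *No family obtained from VC classes of index $1$ on $\mathbb R^2$ by finitely many operations $\wedge,\vee$ contains all lines.*

Proof. Suppose that such a family is given by an expression in $t$ classes, counted with repetitions. Put $k=3t$ and $r=3^k$, and choose $p,n,J$ as in the Theorem. Restrict the $t$ classes to $J$. By the Proposition, the members of each restricted class have the form $(P\cap Q)\triangle C$, where $P,Q$ come from two fixed chains and $C$ comes from the fixed chain $\{C\}$. Hence there are $k$ chains on $J$ such that, for every line $L$, the set $L\cap J$ is a Boolean combination of sets $D_1,\dots,D_k$, one from each chain. Adjoin $J$ to each chain, and let $\mathcal G$ be the resulting $k$-chain.

On $J$, the function $\chi_{L\cap J}$ is the sum of the products

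$$\prod_{j\in S}(1-\chi_{D_j})\prod_{j\notin S}\chi_{D_j}$$

over some collection of sets $S\subset\{1,\dots,k\}$. Expanding gives a combination of indicators of members of $\mathcal G$ with $\sum|\lambda_i|\le\sum_S2^{\#S}\le3^k=r$. So every line satisfies (1), contradicting the Theorem. ∎

Remark. The condition $p>rk$ cannot be relaxed to $p\ge rk/2$, however large $n$ is. Let $k=2t$ and $p=rt$, where $r,t$ are positive integers. For $s=1,\dots,t$, let $U_s$ be the union of the rows of $J$ at heights congruent to $s$ modulo $t$, ordered row by row and from left to right. Adding $J\setminus U_s$ to the initial segments of $U_s$ gives one chain, and adding it to the final segments gives another. The resulting $k$-chain contains every subset of $J$ which meets each $U_s$ in a possibly empty interval. In particular, it contains the part of any line in $t$ consecutive rows, and $L\cap J$ is a disjoint union of $r$ such parts. Thus (1) holds for all lines.
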